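# High-Confidence Accuracy of Sharpness-Aware Minimization using Increasing Batch Size under Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) and gap guided SAM (GSAM) have the same known convergence rate whether the batch size is increased or the learning rate is decayed. We ask whether the two schedules are equally reliable when the $n$ training samples are heavy-tailed, and we show that they are not. Consider a nondegenerate minimizer of a possibly nonconvex risk, at which the gradients have variance at most $\sigma^2$ and possibly no higher moment. Started nearby, GSAM with a doubling batch size and a constant learning rate has error $O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. This rate is optimal, and a single run attains it for all $\delta\gtrsim(\log n)/n$, without clipping and without knowing $\delta$. In contrast, stochastic gradient descent has a polynomial worst-case error tail however it is scheduled. So does GSAM with a constant batch size and a sufficiently decayed learning rate, whenever its typical error is optimal.

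## 1 Introduction

A model is usually trained by minimizing the empirical loss $f_S(x)=\frac1n\sum_{i\in[n]}f(x;z_i)$ of a sample $S=(z_1,\dots,z_n)$, although the real target is a minimizer $x^\star$ of the risk $\mathbb E f(x;z)$. When the gradients are heavy-tailed, a few samples can pull the two minimizers apart. Even for a quadratic loss, the error of empirical risk minimization (ERM) at confidence $1-\delta$ can be of order $\sigma/\sqrt{n\delta}$ (Catoni, 2012). SAM (Foret et al., 2021) and GSAM (Zhuang et al., 2022) depart from ERM by evaluating each gradient at a point perturbed by a distance $\rho$. They were designed to find flat minima, rather than to resist heavy tails.

Harada and Iiduka (2024) analyzed GSAM under two schedules. One increases the batch size up to $n$ at a constant learning rate, and the other decays the learning rate at a constant batch size. In their analysis, both suppress the *search direction noise*, the difference between the mini-batch and full-batch updates, and both give the same rate. This leads to our question: **does passing through a range of batch sizes give statistical accuracy that decaying the learning rate does not?**

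**Contribution:** The answer is yes. At a given batch size, the bias of the search direction noise steers GSAM toward a median of the mini-batch solutions, which is accurate at one confidence level. A doubling schedule visits all of these levels in turn. If its stages shorten at the right rate, a later stage can improve on an earlier one but cannot undo it.

We prove that GSAM **with an increasing batch size and constant learning rate** has a Gaussian-type error tail, up to an additive term $O((\log n)/n)$ (Theorem 1). That term is unavoidable up to its logarithm, and the tail is polynomial without the perturbation (Theorem 2). GSAM **with a constant batch size and decaying learning rate** must give up either its typical accuracy or its tail (Theorem 3 and Corollary 4).

**Table 1.** Worst-case error at confidence $1-\delta$, for small $\delta\ge n^{-1/2}$ and fixed curvature constants. Row (1) is due to Catoni (2012), and row (2) is as in Minsker (2015). Row (4) assumes Definition 2.1 and a typical error of $O(\sigma/\sqrt n)$.

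| Algorithm | Batch size | Learning rate | Error |
|---|---|---|---|
| (1) ERM | n/a | n/a | $\Omega(\sigma/\sqrt{n\delta})$ |
| (2) Median of means | Blocks tuned to $\delta$ | n/a | $O(\sigma\sqrt{\log(1/\delta)/n})$ for that $\delta$ |
| (3) SGD [Theorem 2] | Any schedule | Any, at most $1/L$ | $\Omega(\sigma/\sqrt{n\delta})$ |
| (4) GSAM [Corollary 4] | Constant | Decaying | $\Omega(\sigma\delta^{-c}/\sqrt n)$, $c>0$ |
| (5) GSAM [Theorem 1] | Doubling, equal epochs | Constant | $O(\sigma\log(1/\delta)/\sqrt n)$ for all $\delta$ |
| (6) GSAM [Theorem 1] | Doubling, epochs $\propto\sqrt{b}$ | Constant | $O(\sigma\sqrt{\log(1/\delta)/n})$ for all $\delta$ |

**Related work:** SAM has been analyzed for convergence (Andriushchenko and Flammarion, 2022; Si and Yun, 2023), bias and variance (Behdin and Mazumder, 2023), and label noise (Baek et al., 2024). Its resemblance to a normalized method near minimizers appears in Bartlett et al. (2023) and Wen et al. (2023). Compagnoni et al. (2023) and Luo et al. (2025) identify the expected mini-batch gradient norm as its implicit penalty. We know of no earlier bound for SAM with the optimal dependence on $n$ and $\delta$ under finite variance.

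Methods built for heavy tails use medians or medoids of batch means (Minsker, 2015, 2022; Vukovic and Jakovetic, 2026), clipping (Sadiev et al., 2023), or normalization (Hübler et al., 2025). Sadiev et al. also show that unclipped SGD can depend polynomially on $1/\delta$. Devroye et al. (2016) estimate a scalar mean at all confidence levels by intersecting confidence intervals, in the spirit of Lepski (1990). Thus the rate in row (6) is known for purpose-built estimators. The new points are that unmodified GSAM attains it through its schedule, and that the two schedules differ in this respect. Our proof borrows the idea of geometrically shrinking stages from adaptive restarts (Juditsky and Nesterov, 2014) and step decay on sharp functions (Davis et al., 2019).

## 2 Estimation problem and GSAM

### 2.1 Estimation problem and its benchmark

Let $z_1,\dots,z_n$ be independent copies of $z$. For $B\subset[n]$, let $f_B=|B|^{-1}\sum_{i\in B}f(\cdot;z_i)$. Norms are Euclidean or spectral.

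**Problem 2.1 (Simultaneous high-confidence estimation).** Find a schedule, not depending on $\delta$, whose last iterate satisfies $\|x_T-x^\star\|=O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, over a wide range of $\delta$.

Probabilities are over both the sample and the mini-batches. Our lower bounds use the *location model*
$$
f(x;z)=\tfrac12(x-z)^2,\qquad x^\star=\mathbb Ez\in[-R,R],\qquad \operatorname{Var}z\le\sigma^2,\qquad x_0=0. \tag{1}
$$
For a given method, let $\mathcal P(\epsilon)$ be the supremum of $\mathbb P(|x_T-x^\star|>\epsilon)$ over the laws in (1).

A standard argument shows that the rate in Problem 2.1 is optimal. Let $\epsilon\le\min\{R/2,\sigma/3\}$, and let $Y$ be Bernoulli with parameter $\pi=4\epsilon^2/\sigma^2$. The laws of $\pm\sigma Y/\sqrt\pi$ have means $\pm2\epsilon$, and each produces the all-zero sample with probability $(1-\pi)^n$. Hence every method has $\mathcal P(\epsilon)\ge\frac12e^{-8n\epsilon^2/\sigma^2}$.

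### 2.2 Mini-batch GSAM algorithm

**Assumption 2.1.**

(A1) Each $f(\cdot;z)\colon\mathbb R^d\to\mathbb R$ is twice differentiable. Its Hessian has norm at most $L$ and is $M$-Lipschitz.

(A2) $\mathbb E\nabla f(x^\star;z)=0$, $\mathbb E\|\nabla f(x^\star;z)\|^2\le\sigma^2$, and $H:=\mathbb E\nabla^2f(x^\star;z)\succeq\mu I$, where $\sigma,\mu>0$. We write $\kappa=L/\mu$.

(A3) The mini-batch $S_t$ is a uniformly random subset of $[n]$ of size $b_t$, independent of the sample and of the other mini-batches.

No loss is assumed to be convex.

**Algorithm 1 (Mini-batch GSAM; Zhuang et al., 2022).** Given $x_0$, $\rho\ge0$, $\alpha\in\mathbb R$, and a deterministic schedule $(b_t,\eta_t)_{t<T}$, repeat the following for $t=0,\dots,T-1$.

1. Set $g=\nabla f_{S_t}(x_t)$ and $u=g/\|g\|$, with $u=0$ if $g=0$.
2. Set $g^+=\nabla f_{S_t}(x_t+\rho u)$, and let $g_\perp$ be the component of $g$ orthogonal to $g^+$.
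3. Set $x_{t+1}=x_t-\eta_t(g^+-\alpha g_\perp)$.

The case $\alpha=0$ is SAM, and $\alpha=\rho=0$ is SGD. Since $\|g_\perp\|$ is the distance from $g$ to the span of $g^+$,
$$
\|g_\perp\|\le\min\{\|g\|,\|g^+-g\|\}. \tag{2}
$$

### 2.3 Search direction noise and the median of batch means

In model (1), let $\bar z_B$ be the mean of batch $B$ and $\bar z$ the sample mean. Here $g_\perp=0$, so for every $\alpha$,
$$
x_{t+1}=(1-\eta_t)x_t+\eta_t\{\bar z_{S_t}+\rho\operatorname{sgn}(\bar z_{S_t}-x_t)\}. \tag{3}
$$
Let $\mathbb E_B$ denote the average over all batches of size $b$. At $x$, the mini-batch direction minus the full-batch direction has average
$$
\rho\{\mathbb E_B\operatorname{sgn}(\bar z_B-x)-\operatorname{sgn}(\bar z-x)\}.
$$
The noise therefore replaces a pull toward $\bar z$ with a pull toward the median of all $\binom nb$ batch means. This is the estimator studied by Minsker (2022). Its error is $O(\sigma/\sqrt b)$ with probability $1-e^{-\Omega(n/b)}$.

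Small batches are thus reliable but coarse, while large batches are precise but fragile. Moreover, the pull has strength at most $\rho$, so the duration of a stage limits the damage it can do.

### 2.4 Error analysis of GSAM

#### 2.4.1 Increasing batch size and constant learning rate

Fix $\gamma\in[1/2,1]$ and set $\underline b=\lceil2^{17}\kappa^2\log(2d)\rceil$. Let $J$ be the largest integer with $16\cdot2^{\gamma J}\sigma/(\mu\sqrt n)\le\rho/40$. We suppose that $n$ is large enough that $J\ge0$ and $n\ge\underline b$. For $j=0,\dots,J$, define
$$
k_j=2^{J-j},\qquad b_j=\max\{\underline b,\lceil n/k_j\rceil\},\qquad r_j=\frac{16\,k_j^\gamma\,\sigma}{\mu\sqrt n}. \tag{4}
$$
In particular, $b_J=n$. Stage $j$ consists of $T_j$ steps with batch size $b_j$ and learning rate $\eta_j$, where
$$
12r_j\le\mu\rho\,\eta_jT_j\le24r_j,\qquad T_j\ge1300\,\kappa^2n/b_j. \tag{5}
$$
Every sufficiently small constant learning rate is compatible with (5). Let $y_j$ be the iterate at the end of stage $j$, so that $x_T=y_J$. The following theorem is proved in Appendix A.

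**Theorem 1 (Error tail of GSAM with an increasing batch size).** *Suppose that Assumption 2.1 holds, $|\alpha|\le1$, $M\rho\le\mu/200$, and $\|x_0-x^\star\|\le\rho/40$. Run Algorithm 1 with the schedule (4)–(5), and set*
$$
\delta_0=(J+1)\left\{\frac{2^{16}\sigma^2}{n\mu^2\rho^2}+4e^{-n/(128\underline b)}\right\}.
$$
*Then, for every $\epsilon\in(0,\rho]$,*
$$
\mathbb P(\|x_T-x^\star\|>\epsilon)\le8\exp\left\{-\frac1{512}\left(\frac{\sqrt n\,\mu\epsilon}{2880\,\kappa\sigma}\right)^{1/\gamma}\right\}+\delta_0. \tag{6}
$$
*Moreover, for every $j\in\{0,\dots,J\}$,*
$$
\mathbb P(\|y_j-x^\star\|>2r_j)\le8e^{-k_j/256}+\delta_0. \tag{7}
$$

For fixed $\rho$ and fixed problem constants, $\delta_0=O((\log n)/n)$. For large $n$ and every $\delta\in[2\delta_0,1/2]$, inequality (6) gives
$$
\|x_T-x^\star\|=O\!\left(\frac{\kappa\sigma\log^\gamma(1/\delta)}{\mu\sqrt n}\right)\quad\text{with probability at least }1-\delta.
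$$
Thus $\gamma=1/2$ solves Problem 2.1. If only one $\delta$ matters, (7) shows that stopping at $k_j\asymp\log(1/\delta)$ removes the factor $\kappa$. For quadratic losses, $M=0$, so $\rho$ is unrestricted and any initial point can be accommodated.

The schedule is easy to describe through the number of epochs $E_j=T_jb_j/n$. For $\gamma=1/2$ and $b_j>\underline b$, the first condition in (5) reads
$$
E_j\cdot\frac{\eta_j}{\sqrt{b_j}}\asymp\frac{\sigma}{\mu^2\rho\,n}.
$$
The ratio $\eta_j/\sqrt{b_j}$ is the noise scale of Harada and Iiduka (2024). A constant learning rate requires $E_j\propto\sqrt{b_j}$. Holding the noise scale constant instead allows a total of $O(\kappa^2\log n)$ epochs.

The case $\gamma=1$ covers the pattern used in their experiments, continued up to batch size $n$: a constant learning rate and $E$ epochs per doubling. Indeed, if $b_0>\underline b$, then (5) holds with $T_j=E\lceil n/b_j\rceil$, $E\ge1300\kappa^2$, and $\eta E=384\sigma/(\mu^2\rho\sqrt n)$. This pattern already has an exponential tail bound.

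#### 2.4.2 Constant batch size and decaying learning rate

The remaining results concern model (1), where $L=\mu=1$ and $M=0$. Theorem 1 applies to this model with $\rho=40R$. We first show that no schedule can replace the perturbation. The proofs are in Appendix B.

**Theorem 2 (Lower bound for every schedule).** *For any $\rho\ge0$, any batch sizes, any learning rates $\eta_t\in[0,1]$, and any $\epsilon\in(0,R/2]$,*
$$
\mathcal P(\epsilon)\ge2^{-11}\min\left\{1,\frac{\sigma^2}{4n(\rho+\epsilon)^2}\right\}.
$$

With $\rho=0$, this is the polynomial tail of SGD. With $\epsilon\le\rho$, it shows that the leading term of $\delta_0$ is necessary up to a constant and the factor $J+1$.

**Definition 2.1.** A schedule with $\eta_t\in[0,1]$ *settles at batch size $b$ with resolution $\epsilon$* if there is a $t_0$ such that

- $b_t=b$ and $\rho\eta_t\le\epsilon$ for all $t\ge t_0$, and
- either $t_0=0$ or $\sum_{t\ge t_0}\eta_t\ge20$.

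The condition $\rho\eta_t\le\epsilon$ says that the sign term in (3) moves the iterate by at most the target accuracy. At a constant batch size, the definition covers all learning rates below this level, with any stopping time fixed in advance. It also covers cosine and linear decay to zero from any peak in $(0,1]$, over a long enough horizon.

**Theorem 3 (Error tail of GSAM with a constant batch size).** *Let $0<\epsilon\le\min\{R/200,\rho/1000\}$. If the schedule settles at batch size $b$ with resolution $\epsilon$, then*
$$
\mathcal P(\epsilon)\ge\frac1{16}\min\left\{1,\frac{\sigma^2}{9000\,b\epsilon^2}\right\}^{\lceil n/b\rceil}.
$$

**Corollary 4 (Optimal typical error forces a polynomial tail).** *Let $K\ge1$ and $\epsilon_1=K\sigma/\sqrt n$. Suppose that the schedule settles at some batch size with resolution $\epsilon_1$, and that $\mathcal P(\epsilon_1)<1/16$. Then, whatever the value of $\rho$,*
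$$
\mathcal P(\epsilon)\ge\left(\frac{2^{-33}\sigma^2}{n\epsilon^2}\right)^{9001K^2}\qquad(\epsilon_1\le\epsilon\le R/200).
$$

For example, fix $R$ and $\sigma$, and consider a schedule that settles with resolution $\sigma/\sqrt n$. Suppose that it guarantees error $K\sigma\sqrt{\log(1/\delta)/n}$ at both $\delta=e^{-4}$ and $\delta=n^{-1/2}$, where $1\le K\le\sqrt{\log n}$. Corollary 4, applied with $2K$, gives $n^{-1/2}\ge(\log n)^{-O(K^2)}$. Hence
$$
K=\Omega\!\left(\sqrt{\log n/\log\log n}\right),
$$
whereas Theorem 1 gives $K=O(1)$.

Definition 2.1 also covers an increasing schedule whose last stage is run to convergence at a small learning rate. Such a schedule loses the benefit as well, so the upper limit on the stage lengths in (5) cannot be dropped.

## 3 Conclusion

We compared two schedules for GSAM by the distribution of their estimation error under finite gradient variance. Doubling the batch size, with suitable stage lengths, attains the optimal dependence on the sample size and the confidence level over a wide range of levels in one run. Removing the perturbation or settling at a single batch size destroys this property. Increasing the batch size and decaying the learning rate are therefore statistically different, even though their known convergence rates agree.

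## References

- Andriushchenko, M., and Flammarion, N. (2022). Towards understanding sharpness-aware minimization. *ICML*.
- Baek, C., Kolter, Z., and Raghunathan, A. (2024). Why is SAM robust to label noise? *ICLR*.
- Bartlett, P. L., Long, P. M., and Bousquet, O. (2023). The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*.
- Behdin, K., and Mazumder, R. (2023). On statistical properties of sharpness-aware minimization: Provable guarantees. arXiv:2302.11836.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Compagnoni, E. M., et al. (2023). An SDE for modeling SAM: Theory and insights. *ICML*.
- Davis, D., Drusvyatskiy, D., and Charisopoulos, V. (2019). Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv preprint.
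- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
- Foret, P., Kleiner, A., Mobahi, H., and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Harada, H., and Iiduka, H. (2024). Convergence of sharpness-aware minimization algorithms using increasing batch size and decaying learning rate. arXiv:2409.09984.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hübler, F., Fatkhullin, I., and He, N. (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- Juditsky, A., and Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.
- Kaas, R., and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*.
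- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Luo, H., Harandi, M., Phung, D., and Le, T. (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*.
- Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.
- Sadiev, A., et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. *ICML*.
- Si, D., and Yun, C. (2023). Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Vukovic, M., and Jakovetic, D. (2026). Robust stochastic first order methods in heavy-tailed noise via medoid mini-batch gradient sampling. arXiv:2605.07634.
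- Wen, K., Ma, T., and Li, Z. (2023). How does sharpness-aware minimization minimize sharpness? *ICLR*.
- Zhuang, J., et al. (2022). Surrogate gap minimization improves sharpness-aware training. *ICLR*.

## Appendix A Proof of Theorem 1

We translate so that $x^\star=0$. We split each update into the heavy-tailed vector $\nabla f_B(0)$ and a bounded remainder. The remainder drives the iterate toward $0$ on average when most batches are accurate (Proposition A.1). This holds with high probability (Proposition A.2), and then a stage halves the error bound (Proposition A.3). We follow the stages as far as the desired confidence permits, and bound the rest of the run by its path length.

### A.1 Propositions

For a batch $B$, let $g,u,g^+,g_\perp$ be computed at $x$ as in Algorithm 1, and define
$$
\xi_B=\nabla f_B(0),\qquad p_B(x)=g^+-\alpha g_\perp-\xi_B,\qquad\Lambda_B=\frac1\mu\sup_{\|y\|\le2\rho}\|\nabla^2f_B(y)-H\|.
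$$
The update is $x\mapsto x-\eta p_B(x)-\eta\xi_B$. By (A1) and (2),
$$
\|p_B(x)\|\le\|g-\xi_B\|+2\|g^+-g\|\le3L\rho\qquad(\|x\|\le\rho). \tag{8}
$$
For a batch size $b$ and a radius $r>0$, define the following functions of the sample:
$$
\Theta=\mathbb E_B\min\left\{1,\frac{\|\xi_B\|^2}{\mu^2r^2}\right\},\qquad\Lambda=\mathbb E_B\Lambda_B,\qquad U=\mathbb E_B\|\xi_B\|.
$$

**Proposition A.1.** *If $\Theta$, $\Lambda$, and $U/(\mu\rho)$ are at most $1/32$, then*
$$
\langle x,\mathbb E_Bp_B(x)\rangle\ge\tfrac12\mu\rho\|x\|\qquad(r\le\|x\|\le\rho/8).
$$

*Proof:* Let $h=Hx$ and $G=\|h\|\ge\mu\|x\|\ge\mu r$. Integrating the Hessian along $[0,x]$ and $[x,x+\rho u]$ gives
$$
g=\xi_B+h+e,\qquad g^+-g=\rho Hu+e',
$$
where $\|e\|\le\mu\Lambda_B\|x\|\le\Lambda_BG$ and $\|e'\|\le\mu\rho\Lambda_B$. Since $H$ is symmetric,
$$
\langle x,p_B(x)\rangle=\langle x,h+e\rangle+\rho\langle h,u\rangle+\langle x,e'\rangle-\alpha\langle x,g_\perp\rangle. \tag{9}
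$$
The first term has average at least $(1-\Lambda)\mu\|x\|^2\ge0$.

For the second term, let $\vartheta=\min\{1,\|g-h\|^2/G^2\}$. If $\vartheta<1$, the angle between $g$ and $h$ is acute and has sine at most $\sqrt\vartheta$. Hence $\langle h,u\rangle\ge G(1-2\vartheta)$, and this also holds trivially when $\vartheta=1$. Moreover,
$$
\vartheta\le\min\left\{1,\Big(\frac{\|\xi_B\|}{\mu r}+\Lambda_B\Big)^2\right\}\le2\min\left\{1,\frac{\|\xi_B\|^2}{\mu^2r^2}\right\}+2\Lambda_B.
$$
The third term is at least $-\rho G\Lambda_B$. For the fourth, (2) and $\|x\|\le\min\{\rho/8,G/\mu\}$ give
$$
|\alpha\langle x,g_\perp\rangle|\le\|x\|\{(1+\Lambda_B)G+\|\xi_B\|\}\le\rho G\left\{\frac{1+\Lambda_B}8+\frac{\|\xi_B\|}{\mu\rho}\right\}.
$$
Averaging (9) over $B$ therefore yields
$$
\langle x,\mathbb E_Bp_B(x)\rangle\ge\rho G\left\{1-4\Theta-5\Lambda-\frac{1+\Lambda}8-\frac U{\mu\rho}\right\}\ge\frac{\rho G}2.\qquad\square
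$$

Now fix a stage $j$. Write $b,r,\eta,T$ for $b_j,r_j,\eta_j,T_j$, and count the steps of the stage from $0$. Define
$$
\bar U=\frac1T\sum_{t<T}\|\xi_{S_t}\|,\qquad m_t=\eta\left\langle\frac{x_t}{\|x_t\|},\,\mathbb E_Bp_B(x_t)-p_{S_t}(x_t)\right\rangle,
$$
where $m_t$ is set to $0$ unless $r\le\|x_t\|\le5r$. Note that $5r\le\rho/8$. Consider the events
$$
\mathcal A_j=\Big\{U,\bar U\le\frac{\mu\rho}{72}\Big\},\qquad
\mathcal B_j=\Big\{\Theta,\Lambda\le\frac1{32},\ \ \max_{t\le T}\Big|\sum_{i<t}m_i\Big|\le\frac r4\Big\}.
$$
Put $s=3L\rho\eta$. Condition (5) implies
$$
s\le\frac{72\kappa r}T\le\frac r{6\kappa},\qquad\text{and}\qquad\eta\sum_{t<T}\|\xi_{S_t}\|\le\frac r3\ \text{ on }\mathcal A_j. \tag{10}
$$

**Proposition A.2.** *We have $\mathbb P(\mathcal A_j^c)\le2^{16}\sigma^2/(n\mu^2\rho^2)$ and $\mathbb P(\mathcal B_j^c)\le4e^{-n/(128b)}$.*

*Proof:* We use the blocking argument of Hoeffding (1963). Let $\phi_B$ be a symmetric function of the samples in $B$, and let $k=\lfloor n/b\rfloor\ge n/(2b)$. Then $\mathbb E_B\phi_B$ is the average, over permutations of the sample, of the mean of $\phi$ on $k$ disjoint blocks. The blocks are independent, so Jensen's inequality gives
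$$
\operatorname{Var}(\mathbb E_B\phi_B)\le\frac{\mathbb E\phi^2}k,\qquad\mathbb E\exp(2k\,\mathbb E_B\phi_B)\le(\mathbb Ee^{2\phi})^k. \tag{11}
$$
For each fixed $B$, (A2) gives $\mathbb E\|\xi_B\|^2\le\sigma^2/b$. By (4), $\sigma/\sqrt b\le\mu r/16\le\mu\rho/640$.

*The variables $U$ and $\bar U$.* Both have mean at most $\mu\rho/640$. By (11), $\operatorname{Var}U\le2\sigma^2/n$. Conditioning on the sample gives
$$
\operatorname{Var}\bar U\le\operatorname{Var}U+\frac{\sigma^2}{bT}\le\frac{3\sigma^2}n.
$$
Since $1/72-1/640\ge1/82$ and $5\cdot82^2\le2^{16}$, Chebyshev's inequality proves the first claim.

*The variable $\Theta$.* Its kernel $\phi$ lies in $[0,1]$ and has mean at most $1/256$. Thus $\mathbb Ee^{2\phi}\le\exp\{(e^2-1)/256\}$, and (11) gives
$$
\mathbb P(\Theta>1/32)\le\exp\{k(e^2-17)/256\}\le e^{-n/(64b)}.
$$

*The variable $\Lambda$.* Let $V=\mathbb E_B\|\nabla^2f_B(0)-H\|$. By (A1),
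$$
\Lambda\le(V+2M\rho)/\mu\le V/\mu+1/96.
$$
For fixed symmetric $d\times d$ matrices $A_i$ and independent uniform signs $\varepsilon_i$, Tropp (2015, Theorem 4.1.1) gives $\mathbb E\|\sum_i\varepsilon_iA_i\|\le\{2\|\sum_iA_i^2\|\log(2d)\}^{1/2}$. By symmetrization,
$$
\mathbb EV\le L\sqrt{8\log(2d)/b}\le\mu/96.
$$
Changing one sample changes $V$ by at most $(b/n)(2L/b)=2L/n$. McDiarmid's inequality and $b\ge\underline b$ give
$$
\mathbb P(\Lambda>1/32)\le\exp\{-n/(2\cdot96^2\kappa^2)\}\le e^{-n/b}.
$$

*The sums of $m_t$.* Given the sample and the past, $m_t$ has mean zero and, by (8), lies in an interval of length $2s$. By the maximal Azuma–Hoeffding inequality, (10), and (5), the last condition in $\mathcal B_j$ fails with probability at most
$$
2\exp\left(-\frac{r^2}{32Ts^2}\right)\le2\exp\left(-\frac T{32\cdot72^2\kappa^2}\right)\le2e^{-n/(128b)}.
$$
Adding the last three probability bounds proves the second claim. $\square$

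**Proposition A.3.** *On $\mathcal A_j\cap\mathcal B_j$, if stage $j$ starts at a point of norm at most $4r$, then it ends at a point of norm at most $2r$.*

*Proof:* Suppose that $r\le\|x_t\|\le5r$. Concavity of the square root and (8) give
$$
\|x_t-\eta p_{S_t}(x_t)\|\le\|x_t\|-\eta\left\langle\frac{x_t}{\|x_t\|},p_{S_t}(x_t)\right\rangle+\frac{s^2}{2r}.
$$
By (10), $s^2/(2r)\le\mu\rho\eta/4$. Proposition A.1 then yields
$$
\|x_{t+1}\|\le\|x_t\|-\mu\rho\eta/4+m_t+\eta\|\xi_{S_t}\|. \tag{12}
$$
If instead $\|x_t\|<r$, then (8) and (10) give
$$
\|x_{t+1}\|\le7r/6+\eta\|\xi_{S_t}\|. \tag{13}
$$

We show by induction on $t\le T$ that
$$
\|x_t\|\le\max\{2r,\ 4r+7r/12-t\mu\rho\eta/4\}. \tag{14}
$$
By the induction hypothesis, all earlier iterates have norm at most $5r$. If none has norm below $r$, summing (12) gives the second bound in (14), because $r/4+r/3=7r/12$. Otherwise, apply (13) at the last such iterate and (12) afterward. The intervening $m_i$ sum to at most $r/2$, so $\|x_t\|\le7r/6+r/2+r/3=2r$.

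Finally, $T\mu\rho\eta/4\ge3r$, so (14) at $t=T$ proves the claim. $\square$

### A.2 Proof of Theorem 1

Set $r_{-1}=2^\gamma r_0$ and $y_{-1}=x_0$. The maximality of $J$ gives $\|y_{-1}\|\le\rho/40\le r_{-1}$. For $-1\le j\le J$, let
$$
\mathcal E_j=\bigcap_{i=0}^J\mathcal A_i\cap\bigcap_{i=0}^j\mathcal B_i.
$$
Since $2r_{i-1}\le4r_i$, repeated use of Proposition A.3 gives $\|y_j\|\le2r_j$ on $\mathcal E_j$.

By (4), $n/b_i\ge\min\{n/\underline b,k_i/2\}$. Proposition A.2 therefore gives $\mathbb P(\mathcal E_{-1}^c)\le\delta_0$ and, for $j\ge0$,
$$
\mathbb P(\mathcal E_j^c)\le\delta_0+4\sum_{l\ge0}e^{-2^lk_j/256}.
$$
If $k_j\ge256$, the sum is at most $2e^{-k_j/256}$. If $k_j<256$, then $8e^{-k_j/256}>1$. In both cases,
$$
\mathbb P(\mathcal E_j^c)\le\delta_0+8e^{-k_j/256}, \tag{15}
$$
which proves (7).

Next suppose that $180\kappa r_j\le\rho$ and that $\mathcal E_j$ holds. As long as the iterates have norm at most $\rho$, (8) and (10) bound the path length of stage $i$ by $73\kappa r_i$. This bound uses only $\mathcal A_i$, so it holds even if $\mathcal B_i$ fails. Moreover,
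$$
2r_j+73\kappa\sum_{i>j}r_i\le\Big(2+\frac{73\kappa}{\sqrt2-1}\Big)r_j\le180\kappa r_j\le\rho.
$$
By induction over the remaining steps, the iterates stay in the ball of radius $\rho$, and the last iterate satisfies $\|y_J\|\le180\kappa r_j$.

Given $\epsilon\le\rho$, choose the smallest $j\in\{-1,\dots,J\}$ with $180\kappa r_j\le\epsilon$. If there is none, the right side of (6) exceeds $1$. If $j=-1$, the failure probability is at most $\delta_0$. Otherwise $180\kappa r_{j-1}>\epsilon$, that is,
$$
2k_j>\left(\frac{\sqrt n\,\mu\epsilon}{2880\kappa\sigma}\right)^{1/\gamma}.
$$
Substituting this into (15) proves (6). $\square$

## Appendix B Proofs of Theorems 2 and 3 and Corollary 4

Let $w_t=\eta_t\prod_{i=t+1}^{T-1}(1-\eta_i)$ and $\Gamma=\sum_tw_t$. Then $\Gamma\le\min\{1,\sum_t\eta_t\}$. Unrolling (3) from $x_0=0$ gives
$$
\Big|x_T-\sum_tw_t\bar z_{S_t}\Big|\le\Gamma\rho. \tag{16}
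$$

### B.1 Proof of Theorem 2

For the point mass at $2\epsilon$, (16) gives $x_T\le\Gamma(2\epsilon+\rho)$. Thus either $\mathcal P(\epsilon)=1$ or $\Gamma(2\epsilon+\rho)\ge\epsilon$. Assume the latter.

Write $\sum_tw_t\bar z_{S_t}=\Gamma\sum_iW_iz_i$. The weights $W_i$ are nonnegative, sum to $1$, and are independent of the sample. Put
$$
y=2(\rho+\epsilon),\qquad q=\min\{1,\sigma^2/(ny^2)\}.
$$
By (16), $|\sum_iW_iz_i|>y$ implies $|x_T|>\Gamma(\rho+2\epsilon)\ge\epsilon$. It suffices to find a centered law with variance $qny^2$ under which $|\sum_iW_iz_i|>y$ has probability at least $2^{-11}q$. Let
$$
Q=\sum_iW_i\mathbf 1\{W_i>1/(qn)\}\in[0,1].
$$

*Case $\mathbb EQ\ge1/4$.* With probability at least $1/8$, we have $Q\ge1/8$, and then $\sum_iW_i^2\ge1/(8qn)$. Take $z$ to be Gaussian. Given such weights, $\sum_iW_iz_i$ is Gaussian with variance at least $y^2/8$. The required probability is at least $\frac18\mathbb P(|\mathcal N(0,1)|>\sqrt8)>2^{-11}$.

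*Case $\mathbb EQ<1/4$.* Let $N(v)=\#\{i:nW_i>v\}$. Then
$$
\int_0^{1/q}\mathbb EN(v)\,dv=\mathbb E\sum_i\min\{nW_i,1/q\}\ge n(1-\mathbb EQ)>\frac{3n}4.
$$
The interval $[0,1/2]$ contributes at most $n/2$. Since $\int_{1/2}^\infty n/(8v^2)\,dv=n/4$, some $v\in[1/2,1/q]$ satisfies $\mathbb EN(v)\ge n/(8v^2)$.

Put $\pi=qv^2/n$. Because $N(v)\le n/v$, we have $\pi N(v)\le1$. In particular $\pi\le1$, since $N(v)\ge1$ with positive probability. Let $z=\pm ny/v$ with probability $\pi/2$ each, and $z=0$ otherwise. This law has variance $qny^2$, and
$$
\mathbb P\Big(\max_i|W_iz_i|>y\Big)=\mathbb E\big[1-(1-\pi)^{N(v)}\big]\ge\frac\pi2\,\mathbb EN(v)\ge\frac q{16}.
$$
Condition on the weights and on the $|z_i|$. By symmetry, with probability at least $1/2$, the other terms have a sum that does not oppose the largest term. The required probability is therefore at least $q/32$. $\square$

### B.2 Proof of Theorem 3

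*The sample.* Set
$$
D=10\epsilon,\qquad q=\min\{1,\sigma^2/(9000b\epsilon^2)\},\qquad\pi=0.9q/b.
$$
Let $z=10bD(Y-\pi)$, where $Y$ is Bernoulli with parameter $\pi$. This law is centered, and its variance is at most $9000b\epsilon^2q\le\sigma^2$. Every sample is at least $-9D$. Call a sample with $Y=1$ an outlier. A batch of size $b$ that contains an outlier has mean at least $D$.

Let $N$ be the number of outliers and $m=\lceil0.9n/b\rceil$. We can generate $N$ from a $\mathrm{Binomial}(n,m/n)$ variable by keeping each success with probability $n\pi/m$. A binomial variable with integer mean $m$ has median $m$ (Kaas and Buhrman, 1980). Hence
$$
\mathbb P(N\ge m)\ge\frac12\left(\frac{0.9n}{bm}\right)^mq^m\ge\frac{q^m}8. \tag{17}
$$
For the last step, the middle factor is at least $0.9$ when $m=1$, and at least $(1-1/m)^m\ge1/4$ otherwise.

*The iterates.* Fix a sample with $N\ge m$. For $t\ge t_0$, let $s_t=\rho\eta_t\le\epsilon$. Set $Z_t=1$ if $S_t$ contains an outlier, and $Z_t=-1.1$ otherwise. The $Z_t$ are independent. A batch misses all outliers with probability at most $(1-m/n)^b\le e^{-0.9}<0.41$, so $\mathbb EZ_t\ge1/8$. Since $10D\le0.1\rho$, equation (3) gives
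$$
x_{t+1}\ge\begin{cases}x_t+s_tZ_t&(x_t<D),\\ D-1.1\epsilon&(x_t\ge D).\end{cases} \tag{18}
$$

For $0\le\lambda\le0.1$, Hoeffding's lemma gives
$$
\mathbb Ee^{-\lambda(Z_t-1/16)}\le\exp(-\lambda/16+2.1^2\lambda^2/8)\le1.
$$
Take $\lambda=s_t/(10\epsilon)$ and multiply these exponentials in reverse time order. The products form a nonnegative supermartingale. By its maximal inequality, with probability at least $1-e^{-0.7}>1/2$,
$$
\sum_{t=t'}^{T-1}s_tZ_t\ge\frac1{16}\sum_{t=t'}^{T-1}s_t-7\epsilon\qquad\text{for all }t'\in\{t_0,\dots,T\}. \tag{19}
$$

Assume (19). If $x_t\ge D$ for some $t\in[t_0,T)$, applying (18) from the last such time gives $x_T\ge D-8.1\epsilon>\epsilon$. Otherwise,
$$
x_T\ge x_{t_0}+\frac1{16}\sum_{t\ge t_0}s_t-7\epsilon. \tag{20}
$$
We consider the two cases of Definition 2.1.

- Suppose that $\sum_{t\ge t_0}\eta_t\ge20$. By (3), every iterate is at least $-9D-\rho\ge-1.1\rho$. Thus (20) gives $x_T\ge0.15\rho-7\epsilon>\epsilon$.
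- Suppose that $t_0=0$. If $\sum_ts_t\ge160\epsilon$, then (20) gives $x_T\ge3\epsilon$. If $\sum_ts_t<160\epsilon$, use the point mass at $200\epsilon\le0.2\rho$ instead. For that law, (16) gives $x_T\le1.2\sum_ts_t<192\epsilon$, so $\mathcal P(\epsilon)=1$.

Combining these cases with (17) gives $\mathcal P(\epsilon)\ge q^m/16\ge q^{\lceil n/b\rceil}/16$. $\square$

### B.3 Proof of Corollary 4

Let $a=\sigma^2/(n\epsilon^2)\le1$. If $\rho<1000\epsilon$, Theorem 2 gives $\mathcal P(\epsilon)\ge2^{-33}a$, which suffices.

Otherwise, Theorem 3 applies at both $\epsilon_1$ and $\epsilon$. The hypothesis $\mathcal P(\epsilon_1)<1/16$ forces $\sigma^2<9000b\epsilon_1^2$, so $\lceil n/b\rceil\le9001K^2$. Using $b\le n$, we obtain
$$
\mathcal P(\epsilon)\ge\tfrac1{16}(a/9000)^{9001K^2}\ge(2^{-33}a)^{9001K^2}.\qquad\square
$$

## Appendix C Limitations

**Theoretical limitations.** For nonquadratic losses, Theorem 1 describes only the final phase of training, near a nondegenerate minimizer. Its schedule uses $\sigma$, $\mu$, and $L$. Some knowledge of the noise scale is needed even to estimate a scalar mean at all confidence levels (Devroye et al., 2016). We do not claim that the factor $\kappa$ in (6) is optimal, and optimality refers to the total variance $\sigma^2$ rather than the full covariance. Theorem 3 does not cover schedules that take large steps too close to the end of training to satisfy Definition 2.1.

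**Empirical limitations.** The numerical constants are large and have not been optimized. We report no experiments, and we do not claim that this mechanism explains the gains observed with increasing batch sizes in deep networks.
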